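# Model Reuse with Learned Weights: Fast Rates and a Sharp $(\log c)^{1/4}$ Dependence on the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reuse fits a regularized linear correction to a weighted combination of previously trained models. Zhao, Cai and Zhou (2018) bounded its generalization gap for bounded Lipschitz losses that need not be convex. Their fast rate requires the weights to shrink as the sample size $m$ grows, and their multi-class bound is quadratic in the number of classes $c$. We obtain the fast rate without this requirement, for weights learned on the same sample. We also reduce the factor in the leading multi-class term to $(\log c)^{1/4}$ and prove that this exponent is optimal. To our knowledge, the best previous factor for large $c$ was $\log^{3/2}(mc)$. Uniform convergence over the regularization ball cannot give less than $\sqrt{\log c}$.

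## 1 Introduction

When the distribution of a data stream changes, the learner has few examples from the new distribution but many models from earlier ones. The CONDOR algorithm of Zhao, Cai and Zhou [2018] weights these models by their performance on the current epoch, and then trains a regularized correction to their combination. Its main guarantee (their Theorem 1, with the multi-class version in Theorem 4) is a generalization bound that improves from $O(1/\sqrt m)$ to $O(1/m)$ as the risk $R_p$ of the combination tends to zero.

This guarantee leaves two issues. First, the fast rate assumes $\Omega(\beta)=O(1/m)$, where $\beta$ is the weight vector and $\Omega$ is the regularizer. Normalized weights on $K$ models have $\|\beta\|_2^2\ge 1/K$, so for a fixed pool a term of order $1/\sqrt m$ remains even when $R_p=0$. The proof also treats $\beta$ as independent of the sample, although the algorithm computes it from the sample. Second, the multi-class bound carries a factor $c^2$. Other techniques make this factor polylogarithmic, but they do not identify its true order.

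In this paper we address both issues. We prove the fast rate for arbitrary data-dependent weights in a bounded set. In the multi-class case we show that the leading term has order $(\log c)^{1/4}\sqrt{R_p/(\mu m)}$, where $\mu$ is the regularization coefficient, and we give a matching lower bound. The key step is that the solutions the algorithm can return on a double sample form a set of Gaussian width $O(1/\mu)$ for fixed weights. This holds in every dimension and for every number of classes, although the objective is not convex.

Section 2 reviews related work, Section 3 describes the setting, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

**Model Reuse.** Kuzborskij and Orabona [2017] proved fast rates for reusing several models under a smooth loss, and suspected that smoothness is essential. Zhao et al. [2018] adapted their analysis to Lipschitz losses under the above condition on the weights. For convex losses, stability gives bounds with no dependence on $c$ [Bousquet and Elisseeff, 2002], and Aghbalou and Staerman [2023] applied stability to binary model reuse. These arguments do not cover non-convex losses such as the ramp loss, whose minimizers can be unstable.

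**Multi-Class Generalization.** On a Frobenius ball, Gaussian comparison [Lei et al., 2015] and vector contraction [Maurer, 2016] give a factor $\sqrt c$, an improvement that Zhao et al. anticipated. Covering numbers give $\log^{3/2}(mc)$ [Lei et al., 2019; Reeve and Kabán, 2020]. All these bounds are uniform over the ball.

**Algorithm-Dependent Complexity.** We study the set of outputs obtained by exchanging examples between two samples. We take this set from Sachs et al. [2023]; related constructions appear in Foster et al. [2019] and Steinke and Zakynthinou [2020]. Our contribution is to bound its Gaussian width, and to convert that width into a bound that scales with $R_p$ without losing logarithms.

## 3 Model Reuse with Learned Weights

Let $S$ consist of $m$ i.i.d. examples $(x,y)$. Fix previous models $h_1,\dots,h_K$ and a set $\mathcal V\subseteq\mathbb R^K$ of allowed weights. Put
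$$h_\beta=\sum_j\beta_jh_j,\qquad D=\sup_{\beta,\beta'\in\mathcal V}\|h_\beta-h_{\beta'}\|_\infty<\infty .$$
Fixed weights give $D=0$, and the simplex gives $D\le2\max_j\|h_j\|_\infty$. The regularizer $\Omega:\mathbb R^d\to\mathbb R_+$ is $\lambda$-strongly convex with respect to a norm $\|\cdot\|$, and $\Omega(0)=0$.

**Binary case.** The norm is arbitrary, $\|x\|_\star\le B$, and $h_{w,\beta}(x)=\langle w,x\rangle+h_\beta(x)$. The loss $\ell(h(x),y)$ takes values in $[0,M]$ and is $L$-Lipschitz in its first argument.

**Multi-class case.** The norm is Euclidean, there are $c\ge2$ labels, and
$$h_{w,\beta}(x,y)=\langle w,\Psi(x,y)\rangle+h_\beta(x,y),\qquad\|\Psi(x,y)\|\le B .$$
The loss is $\ell(\rho_h(x,y))$, where $\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$ is the margin and $\ell:\mathbb R\to[0,M]$ is non-increasing and $L$-Lipschitz. *Block features* $\Psi(x,y)=\Phi(x)\otimes e_y$ give the scores $W^{\mathrm T}\Phi(x)+h_\beta(x)$. Zhao et al. treat $\Phi(x)=x$ and $\Omega(W)=\|W\|_F^2$.

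In both cases $R$ and $\hat R$ denote the expected and empirical loss. If $\ell$ dominates the 0-1 loss, then $R$ bounds the error probability. The objective is
$$J_\beta(w)=\hat R(h_{w,\beta})+\mu\,\Omega(w).$$

**Definition 1.** A *model update* is a measurable map $S\mapsto(\hat w,\hat\beta)\in\mathbb R^d\times\mathcal V$ such that $\hat w$ is a local minimizer of $J_{\hat\beta}$ and $J_{\hat\beta}(\hat w)\le J_{\hat\beta}(0)$.

Any rule for choosing the weights, followed by global minimization, is a model update. We write $\hat h=h_{\hat w,\hat\beta}$ and $R_p=R(h_{\hat\beta})$.

## 4 Theoretical Analysis

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. For $\delta\in(0,1)$, let
$$\epsilon_0=\frac{LDK+M\log(2/\delta)}{m},\qquad \epsilon_1=\frac{L^2B^2}{\lambda\mu m}+\epsilon_0,\qquad \epsilon_2=R_p+\epsilon_0 .$$

### 4.1 Binary Model Reuse

**Theorem 1.** In the binary case, every model update satisfies, with probability at least $1-\delta$,
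$$|R(\hat h)-\hat R(\hat h)|\lesssim\sqrt{\epsilon_1\epsilon_2}.$$
With $L,B,M,D,K,\delta$ held fixed, this is
$$O\left(\sqrt{1+\frac1{\lambda\mu}}\,\Big(\sqrt{\frac{R_p}{m}}+\frac1m\Big)\right).$$

The proof is in Appendix B.

**Remark 1.** The rate is $O(1/m)$ whenever $R_p=O(1/m)$. It needs neither smoothness nor shrinking weights, and it applies to the normalized exponential weights of CONDOR. The price of learning the weights is the term $LDK/m$. For very large pools this can exceed the term of order $\sqrt{\Omega(\beta)/m}$ that it replaces.

**Remark 2.** Expanding $\sqrt{\epsilon_1\epsilon_2}$ produces the cross term $LB\sqrt{\epsilon_0/(\lambda\mu m)}$, which is absent from Theorem 1 of Zhao et al. Some additional term is necessary. Their proof applies a bound for fixed hypothesis sets to a set that depends on the sample, and Appendix B.4 shows that the stated inequality can fail when $\mu=1/m$. We do not use their theorems.

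### 4.2 Multi-Class Model Reuse

The following is our main result.

**Theorem 2.** In the multi-class case, every model update satisfies, with probability at least $1-\delta$,
$$|R(\hat h)-\hat R(\hat h)|\lesssim(\log c)^{1/4}\sqrt{\epsilon_1\epsilon_2}+\sqrt{\log c}\,\min\{\epsilon_1,\sqrt{\epsilon_1\epsilon_2}\}.$$
With $L,B,M,D,K,\delta$ held fixed, this is
$$O\left((\log c)^{1/4}\sqrt{\Big(1+\frac1{\lambda\mu}\Big)\frac{R_p}{m}}+\Big(1+\frac1{\lambda\mu}\Big)\frac{\sqrt{\log c}}{m}\right).$$

The proof is in Appendix C.

**Remark 3.** The first term dominates as soon as $R_p\ge\epsilon_1\sqrt{\log c}$. The theorem cannot be obtained from uniform convergence over the ball $\{\mu\Omega(w)\le R_p\}$. On that ball the deviation can have order $\sqrt{R_p\log c/(\mu m)}$, even for block features and the ramp loss (Appendix D.4).

### 4.3 Lower Bound

**Theorem 3.** Let $c$ exceed a universal constant, let $L,B,\mu,R_0>0$, and let $\Omega=\|\cdot\|_2^2$. In each case below there is a multi-class problem, with one previous model of fixed weight and $R_p\le R_0$, such that for all sufficiently large $m$, with probability at least $1/2$,
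$$R(\hat h)-\hat R(\hat h)\gtrsim(\log c)^{1/4}\,LB\sqrt{\frac{R_0}{\mu m}}.$$

(a) If $L^2B^2/(\mu R_0)\ge50\log c$, this holds for every global minimizer.

(b) If $L^2B^2/(\mu R_0)\ge c$, the problem can be taken to have block features, and this holds for some model update.

The proof is in Appendix D.

**Remark 4.** The leading term of Theorem 2 is therefore sharp jointly in $c,L,B,\mu,R_p$ and $m$ in these ranges. Part (a) uses general features $\Psi$, and part (b) uses a local minimizer. We do not prove a lower bound for global minimizers with block features.

## 5 Conclusion

We have shown that model reuse with a bounded Lipschitz loss keeps its fast rate when the weights are learned from the current data. We have also shown that the leading term of its worst-case generalization gap grows as $(\log c)^{1/4}$. It remains open whether global minimizers with block features do better still, and whether exponential weights allow $K$ to be replaced by $\log K$.

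## Appendix A Prerequisite Knowledge and Technical Lemmas

Let $g$ be a standard Gaussian vector, with law $\gamma$. The *Gaussian width* of a finite set $U$ is $G(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$.

**Lemma 1** (majorizing measure theorem; Talagrand, 2014, Theorem 2.4.1). A finite subset $U$ of a Euclidean space has partitions $\mathcal A_k$, $k\ge0$, into at most $2^{2^k}$ cells, such that every $u\in U$ satisfies
$$\sum_k2^{k/2}\Delta_k(u)\lesssim G(U).$$
Here $\Delta_k(u)$ is the diameter of the cell of $\mathcal A_k$ containing $u$.

**Lemma 2** (dual Sudakov argument; Ledoux and Talagrand, 1991, Section 3.3). Let $Q$ be closed, convex and symmetric, with $\gamma(Q)\ge1/2$, and let $\eta>0$. A finite set of Euclidean diameter $\Delta$ is covered by at most $2e^{\Delta^2/(2\eta^2)}$ translates of $2\eta Q$.

*Proof.* Translate the set so that it contains $0$. Take a maximal family of its points $u$ for which the sets $u/\eta+Q$ are disjoint. By symmetry of $Q$, each of these sets has measure at least $\frac12e^{-\Delta^2/(2\eta^2)}$. By maximality, the sets $u+2\eta Q$ form a cover. ∎

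**Lemma 3** (Kakade et al., 2012). If $\Omega$ is $1$-strongly convex with respect to $\|\cdot\|$, its conjugate is differentiable and satisfies
$$\Omega^\star(u+v)\le\Omega^\star(u)+\langle\nabla\Omega^\star(u),v\rangle+\tfrac12\|v\|_\star^2 .$$

**Lemma 4** (Clarke, 1983, Section 2.3). Let $\phi:\mathbb R\to\mathbb R$ be non-decreasing and $1$-Lipschitz, and let $s_1,\dots,s_m,\Omega$ be finite convex functions. At any local minimizer $w$ of $\frac1m\sum_i\phi(s_i(w))+\mu\Omega(w)$ there are $\alpha_i\in[0,1]$, $v_i\in\partial s_i(w)$ and $\omega\in\partial\Omega(w)$ such that
$$\mu\omega=-\frac1m\sum_i\alpha_iv_i .$$

This is Fermat's rule with the sum and chain rules for generalized gradients, using that $[0,1]\cdot\partial s_i(w)$ is compact and convex.

## Appendix B Proof of Theorem 1

In Appendices B and C we assume $L=B=\lambda=1$. Rescaling the scores, the parameter and the regularizer achieves this, and replaces $\mu$ by $\lambda\mu/(LB)^2$ and $D$ by $LD$. In particular, $\|w\|^2\le2\Omega(w)$. We identify a weight vector with the function $p=h_\beta$, and write $\mathcal P=\{h_\beta:\beta\in\mathcal V\}$.

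Fix a double sample $z_1,\dots,z_n$ with $n=2m$ and $z_i=(x_i,y_i)$. For $\sigma\in\{\pm1\}^m$, let $S_\sigma$ have $i$-th example $z_i$ if $\sigma_i=1$ and $z_{m+i}$ otherwise. Let $T$ be the set of the at most $2^m$ outputs $(w,p)$ on these samples, and let
$$T_r=\{w:\ (w,p)\in T\text{ for some }p,\ \Omega(w)\le r^2\}.$$
For $f\in\mathbb R^n$, put
$$\bar f=\frac1n\sum_if_i,\qquad\|f\|_n^2=\frac1n\sum_if_i^2,\qquad X_f=\frac1m\sum_{i\le m}\sigma_i(f_{m+i}-f_i).$$
Absolute values, positive parts, minima and inequalities act on vectors coordinatewise.

### B.1 Chaining for Non-Negative Vectors

The first lemma splits each approximation error at a threshold. The part below the threshold is charged against the mean of $f$.

**Lemma 5.** Let $N_k\subset[0,M]^n$ satisfy $\log|N_k|\le4\cdot2^k$ for $k\ge0$, and let $t\ge1$. With probability at least $1-e^{-t}$ over uniform $\sigma$, the following holds for all $f\in[0,M]^n$, all $f^k\in N_k$ and all $\theta_k\ge0$:
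$$\sqrt m\,|X_f|\lesssim\sqrt{\bar f\Big(Mt+\sum_k2^k\theta_k\Big)}+\sum_k2^{k/2}\big\|(|f-f^k|-\theta_k)_+\big\|_n. \tag{1}$$

*Proof.* We may assume that both series converge. Define
$$e_k=M4^{-k}+\sum_{j\ge k}2^{(j-k)/2}\theta_j .$$
Then $e_k\ge\theta_k$, $e_{k+1}\le e_k/\sqrt2$, and $\sum_k2^ke_k\lesssim M+\sum_k2^k\theta_k$.

Round $\min\{e_k,M\}$ up to a number $e_k'\in\{M2^{-i}:0\le i\le2k\}$, so that $e_k'\le2e_k$. Put $b^k=(f^k-e_k')_+$. This vector lies in a set $N_k'$ of size at most $(2k+1)|N_k|$ that depends only on $N_k$ and $M$.

Let $o^k=(|f-f^k|-\theta_k)_+$. Since $|f-f^k|\le M$, we have $|f-f^k|\le e_k'+o^k$. It follows that $b^k\le f+o^k$ and $b^k\ge(f-2e_k'-o^k)_+$. Hence
$$|f-b^k|\le\min\{f,4e_k\}+o^k .$$
For every real $x\ge0$, the geometric decay of $e_k$ gives
$$\sum_k\frac{\min\{x,4e_k\}^2}{e_k}=\sum_{k:\,4e_k\le x}16e_k+\sum_{k:\,4e_k>x}\frac{x^2}{e_k}\lesssim x .$$
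Average this over the coordinates of $f$ and apply the Cauchy–Schwarz inequality to obtain
$$\Sigma:=\sum_k2^{k/2}\|f-b^k\|_n\lesssim\sqrt{\bar f\sum_k2^ke_k}+\sum_k2^{k/2}\|o^k\|_n. \tag{2}$$

Let $k_1\ge0$ be least with $2^{k_1}\ge t$. For a fixed vector $b$, Hoeffding's inequality gives $\Pr[\sqrt m|X_b|>\sqrt{8u}\,\|b\|_n]\le2e^{-u}$. Take $u$ to be a large constant times $2^k$, and use a union bound. With probability at least $1-e^{-t}$,
$$\sqrt m\,|X_{b-b'}|\lesssim2^{k/2}\|b-b'\|_n\quad\text{for all }k\ge k_1,\ b\in N_k',\ b'\in N_{k+1}'\cup\{0\}.$$
By (2), $b^k\to f$. Telescoping from level $k_1$ therefore gives $\sqrt m|X_f|\lesssim\sqrt t\,\|f\|_n+\Sigma$. Since $\|f\|_n^2\le M\bar f$, this proves (1). ∎

### B.2 A Fast Rate Bound for General Rules

Define $a(u)\in\mathbb R^n$ by $a_i(u)=|\langle u,x_i\rangle|$ in the binary case and $a_i(u)=\max_y|\langle u,\Psi(x_i,y)\rangle|$ in the multi-class case. In both cases $a_i(u)\le\|u\|$, and the vectors of losses on the double sample satisfy
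$$|f_{w,p}-f_{w',p'}|\le2a(w-w')+2\|p-p'\|_\infty. \tag{3}$$

**Definition 2.** A set $U\subset\mathbb R^d$ is *$(\Gamma,\Gamma')$-approximable* if there are sets $P_k\subset\mathbb R^d$ with $\log|P_k|\le2^{k+1}$ such that each $u\in U$ has points $u_k\in P_k$ and thresholds $\theta_k\ge0$ with
$$\sum_k2^k\theta_k\le\Gamma,\qquad\sum_k2^{k/2}\|(a(u-u_k)-\theta_k)_+\|_n\le\Gamma'.$$

**Lemma 6.** Consider any measurable rule $S\mapsto(\hat w,\hat p)\in\mathbb R^d\times\mathcal P$ for which $\hat r:=\sqrt{\Omega(\hat w)}$ never exceeds a constant $r_0$. Suppose that, for every double sample and every $r\in(0,r_0]$, the set $T_r$ is $(\Gamma(r),Cr)$-approximable. Here $C$ is universal, and $\Gamma$ is non-decreasing with $\Gamma(4r)\le4\Gamma(r)$. Then for $t\ge1$, with probability at least $1-3e^{-t}$,
$$|R(\hat h)-\hat R(\hat h)|\lesssim\sqrt{\hat R(\hat h)\,\nu}+\nu+\frac{\hat r}{\sqrt m},\qquad\nu=\frac{\Gamma(\hat r)+r_0+DK+Mt}{m}. \tag{4}$$

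*Proof.* We approximate the two components of an output and then symmetrize.

*The weights.* The set $\mathcal P$ has sup-norm diameter $D$ and affine dimension at most $K$. By volume comparison it has an $\eta$-net of size at most $(1+2D/\eta)^K$. It therefore has a net $\mathcal P_k$ of size at most $e^{2^k}$ and radius
$$\theta_k'=\min\{D,\ 2D/(e^{2^k/K}-1)\}.$$
Splitting the sum at $2^k=K$ gives $\sum_k2^k\theta_k'\lesssim DK$.

*The correction.* Let $r_j=4^{-j}r_0$, let $P_k^{(j)}$ be the approximating sets of $T_{r_j}$, and put $P_k=\{0\}\cup\bigcup_{j\le k}P_k^{(j)}$. If $r_0=0$, put $P_k=\{0\}$.

Take an output $w\ne0$ with $r=\sqrt{\Omega(w)}\in(r_{j+1},r_j]$. For $k\ge j$, use its approximations in $P_k^{(j)}$. For $k<j$, use $w_k=0$ and $\theta_k=\sqrt2\,r_k$, so that $(a(w)-\theta_k)_+=0$. The two sums of Definition 2 are then $\lesssim\Gamma(r)+r_0$ and $\lesssim r$, respectively. For $w=0$, use $w_k=0$ and $\theta_k=0$.

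*Symmetrization.* Let the double sample be i.i.d. and let $\sigma$ be uniform, so that $S_\sigma$ and $S_{-\sigma}$ are independent samples. Let $f$ be the loss vector of the output on $S_\sigma$. Write $\hat R$ and $\hat R'$ for its averages over $S_\sigma$ and $S_{-\sigma}$, and $R$ for the risk of that output. Then $X_f=\hat R'-\hat R$ and $\bar f=(\hat R+\hat R')/2$.

Conditionally on the double sample, apply Lemma 5 with $N_k=\{f_{w,p}:w\in P_k,\ p\in\mathcal P_k\}$ and thresholds $2\theta_k+2\theta_k'$. By (3), with probability at least $1-e^{-t}$,
$$|\hat R'-\hat R|\lesssim\sqrt{(\hat R+\hat R')\nu}+\hat r/\sqrt m .$$
Conditionally on $S_\sigma$, Bernstein's inequality gives $|R-\hat R'|\lesssim\sqrt{R\nu}+\nu$ with probability at least $1-2e^{-t}$.

On both events, the quantity $x=|\hat R'-\hat R|+|R-\hat R'|$ satisfies $x\lesssim\sqrt{(\hat R+x)\nu}+\nu+\hat r/\sqrt m$. Solving for $x$ gives (4), which is a statement about $S_\sigma$ alone. ∎

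### B.3 Completing the Proof

We begin with estimates that hold in both the binary and the multi-class case. Put $t=\log(6/\delta)$ and $\hat R_p=\hat R(h_{\hat\beta})$. From $J_{\hat\beta}(\hat w)\le J_{\hat\beta}(0)$ and (3),
$$\mu\hat r^2\le\hat R_p-\hat R(\hat h)\le\min\{M,\,2\|\hat w\|\}\le\min\{M,\,3\hat r\}.$$
We may therefore take $r_0=\min\{\sqrt{M/\mu},\,3/\mu\}$.

Apply Lemma 6 to the rule $S\mapsto(0,h_{\hat\beta})$, with $0$ in place of both $r_0$ and $\Gamma$. With probability at least $1-\delta/2$ it gives $\hat R_p-R_p\lesssim(\hat R_p\epsilon_0)^{1/2}+\epsilon_0$, and hence $\hat R_p\lesssim\epsilon_2$. On this event,
$$\hat R(\hat h)\lesssim\epsilon_2,\qquad\frac{\hat r}{\sqrt m}\lesssim\sqrt{\epsilon_1\epsilon_2},\qquad\frac{r_0+DK+Mt}{m}\lesssim\min\{\epsilon_1,\sqrt{\epsilon_1\epsilon_2}\}. \tag{5}$$

Now consider the binary case, and let $Y=n^{-1/2}\sum_ig_ix_i$. We have $\Omega^\star(0)=0$. Adding the terms of $Y$ one at a time in Lemma 3 gives $\mathbb E\,\Omega^\star(\tau Y)\le\tau^2/2$. By Fenchel's inequality,
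$$\mathbb E\max_{w\in T_r}\langle w,Y\rangle\le\inf_{\tau>0}\Big(\frac{r^2}{\tau}+\frac\tau2\Big)=\sqrt2\,r .$$
The left side is the Gaussian width of $\{n^{-1/2}(\langle w,x_i\rangle)_{i\le n}:w\in T_r\}$. Euclidean distances in this set equal $\|a(w-w')\|_n$. Choosing one point in each cell given by Lemma 1 shows that $T_r$ is $(0,Cr)$-approximable. Lemma 6 with $\Gamma=0$, together with (5), proves Theorem 1. ∎

### B.4 The Example in Remark 2

Let $\ell(s,y)=\min\{1,|s-y|\}$, $\Omega=\frac12\|\cdot\|_2^2$, $\mu=1/m$, $h_\beta=0$ and $q=10^{-3}$. With probability $q/m$ the example is $(x_0,1)$, where $x_0=(2m)^{-1/2}(1,\dots,1)\in\mathbb R^{2m}$. Otherwise it is $(e_j,0)$ with $j$ uniform. Thus $R_p=q/m$.

With probability at least $q/2$, the point $x_0$ occurs exactly once. If $e_j$ occurs $n_j$ times, then
$$mJ(w)\ge\min\Big\{1,\ 1+\sum_j\Big(-\frac{w_j}{\sqrt{2m}}+n_j\min\{1,|w_j|\}+\frac{w_j^2}{2}\Big)\Big\}.$$
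The right side is uniquely minimized by $w_j=(2m)^{-1/2}\mathbf 1[n_j=0]$, and equality holds there. This point is therefore the global minimizer.

At least half of the coordinates are unseen, so the gap is at least $(8^{-1/2}-o(1))/\sqrt m$, and $8^{-1/2}>0.35$. For $\delta=q/4$, Theorem 1 of Zhao et al. [2018] would bound the gap by $4\sqrt{q/m}+O(m^{-3/4})$, and $4\sqrt q<0.13$.

## Appendix C Multi-Class Model Reuse

We first bound the Gaussian width of the outputs, and then show that sets of small width are approximable.

### C.1 Gaussian Width of the Set of Outputs

Fix $p_0\in\mathcal P$ and identify $p$ with $p-p_0$. Then $\mathcal P$ lies in the ball of radius $D$ of a space $E$ of dimension at most $K$, equipped with the sup norm. Let $\zeta\in E^\star$ be independent of $g$, with density proportional to $e^{-\|\zeta\|_\star}$. Then $\mathbb E\zeta=0$, and polar coordinates give $\mathbb E\|\zeta\|_\star=\dim E\le K$. If $E=\{0\}$, set $\zeta=0$.

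Let $u^*=(w^*,p^*)$ be the almost surely unique maximizer of $\langle g,w\rangle+\zeta(p)$ over $T$.

The next lemma combines two classical ideas. One is that the identity plus a monotone map is injective [Minty, 1962]. The other is to shift the noise in a perturbed optimization problem [Kalai and Vempala, 2005].

**Lemma 7.** Let $F$ be convex on $\mathbb R^d\times E$, and fix a subgradient $V(u)=(v(u),v'(u))$ of $F$ at each $u\in T$. Then
$$\mathbb E\exp\Big(-\langle g,v(u^*)\rangle-\tfrac12\|v(u^*)\|^2-\|v'(u^*)\|_\star\Big)\le1 .$$

*Proof.* Let $C_u$ be the set of linear functionals whose unique maximizer on $T$ is $u$. We claim that the translates $C_u+V(u)$ are disjoint. Take $u_1\ne u_2$ and $y_i\in C_{u_i}$. Then $(y_1-y_2)(u_1-u_2)>0$, and convexity gives $(V(u_1)-V(u_2))(u_1-u_2)\ge0$. Adding these shows that $y_1+V(u_1)\ne y_2+V(u_2)$.

Let $\pi$ be the density of $Y=(g,\zeta)$. By disjointness,
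$$\mathbb E\,\frac{\pi(Y+V(u^*))}{\pi(Y)}=\sum_{u\in T}\int_{C_u+V(u)}\pi\le1 .$$
By the form of $\pi$ and the triangle inequality, the ratio is at least the exponential in the statement. ∎

**Lemma 8.** For every model update and every double sample,
$$\mathbb E\max_{(w,p)\in T}\langle g,w\rangle\le\frac8\mu+DK .$$

*Proof.* Let $s_i(w,p)$ be the negative margin at $z_i$. It is a maximum of affine functions on $\mathbb R^d\times E$, whose linear parts $(v,v')$ satisfy $\|v\|\le2$ and $\|v'\|_\star\le2$. The loss is $\phi(s_i)$, where $\phi(s)=\ell(-s)$ is non-decreasing and $1$-Lipschitz.

For each $u=(w,p)\in T$, choose a sample $S_\sigma$ that produces $u$ and apply Lemma 4. For examples outside $S_\sigma$, take $\alpha_i(u)=0$ and any subgradient. This gives
$$\mu\,\omega(u)=-\frac1m\sum_{i=1}^{2m}\alpha_i(u)\,v_i(u),\qquad\alpha_i(u)\in[0,1],\quad\omega(u)\in\partial\Omega(w). \tag{6}$$
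Each $v_i(u)$ is a convex combination of the $w$-gradients of the active affine pieces of $s_i$. The same combination of their full gradients extends it to a subgradient $(v_i(u),v_i'(u))$ of $s_i$ at $u$.

Lemma 7 with $F=s_i/2$ gives $\mathbb E\exp(-\langle g,v_i(u^*)\rangle/2)\le e^{3/2}$. Since $x_+\le e^{x-1}$,
$$\mathbb E\big(-\langle g,v_i(u^*)\rangle\big)_+\le2\sqrt e\le4. \tag{7}$$

Next apply Lemma 7 to the convex function $F=\tau(\Omega(w)-\|w\|^2/2)$, with $\tau>0$ and subgradients $(\tau(\omega(u)-w),0)$. Use Jensen's inequality, divide by $\tau$, and let $\tau\downarrow0$. This gives
$$\mathbb E\langle g,\omega(u^*)-w^*\rangle\ge0. \tag{8}$$
Combining (6), (7) and (8),
$$\mu\,\mathbb E\langle g,w^*\rangle\le\mu\,\mathbb E\langle g,\omega(u^*)\rangle\le\frac1m\sum_{i=1}^{2m}\mathbb E\big(-\langle g,v_i(u^*)\rangle\big)_+\le8 .$$
Finally, since $\mathbb E\zeta=0$, Jensen's inequality gives
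$$\mathbb E\max_T\langle g,w\rangle\le\mathbb E\big[\langle g,w^*\rangle+\zeta(p^*)\big]\le8/\mu+DK .\qquad∎$$

### C.2 From Width to Approximation

**Lemma 9.** Let $U$ be a finite set in the Euclidean ball of radius $\sqrt2\,r$, and let $G_0\ge\max\{G(U),r\}$. Then $U$ is $(CG_0\sqrt{\log c},\,Cr)$-approximable for a universal constant $C$.

*Proof.* Let $k_0\ge0$ be least with $2^{k_0/2}r\ge G_0$, so that $2^{k_0/2}r\le\sqrt2\,G_0$. Put
$$j_k=(k_0-k)_+,\qquad\tau_k=\sqrt{2\log c+4j_k},\qquad Q_k=\{u:\|(a(u)-\tau_k)_+\|_n\le2e^{-j_k}\}.$$
The set $Q_k$ is closed, convex and symmetric. A centered Gaussian variable $Z$ of variance at most $1$ satisfies $\mathbb E(|Z|-\tau)_+^2\le e^{-\tau^2/2}$. Summing over the labels gives
$$\mathbb E\|(a(g)-\tau_k)_+\|_n^2\le c\,e^{-\tau_k^2/2}=e^{-2j_k}.$$
By Markov's inequality, $\gamma(Q_k)\ge3/4$.

Take the partitions of Lemma 1. Cover each cell of $\mathcal A_k$ of diameter $\Delta>0$ using Lemma 2, with $Q=Q_k$ and $\eta=2^{-k/2}\Delta$. A singleton cell is its own center. The set $P_k$ of all centers has size at most $2^{2^k}\cdot2e^{2^{k-1}}\le e^{2^{k+1}}$.

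Fix $u\in U$ and write $\Delta_k=\Delta_k(u)$, which is at most $2\sqrt2\,r$. There is $u_k\in P_k$ with $u-u_k\in2^{1-k/2}\Delta_kQ_k$. For the threshold $\theta_k=2^{1-k/2}\Delta_k\tau_k$, this means
$$\|(a(u-u_k)-\theta_k)_+\|_n\le4\cdot2^{-k/2}\Delta_ke^{-j_k}.$$
The two sums of Definition 2 therefore satisfy
$$\sum_k2^k\theta_k\lesssim\sqrt{\log c}\sum_k2^{k/2}\Delta_k+r\sum_{k<k_0}2^{k/2}\sqrt{k_0-k}\lesssim G_0\sqrt{\log c}$$
and
$$4\sum_k\Delta_ke^{-j_k}\lesssim r\sum_{k\le k_0}e^{-(k_0-k)}+2^{-k_0/2}\sum_{k>k_0}2^{k/2}\Delta_k\lesssim r .\qquad∎$$

### C.3 Proof of Theorem 2

The set $T_r$ has at most $2^m$ points, each of norm at most $\sqrt2\,r$, so $G(T_r)\le2r\sqrt m$. Together with Lemma 8, this gives
$$G(T_r)\le G_0(r):=\min\{8/\mu+DK,\ 2r\sqrt m\}.$$
For $r\le r_0\le3/\mu$ we also have $G_0(r)\ge r$. By Lemma 9, the hypothesis of Lemma 6 holds with $\Gamma(r)=CG_0(r)\sqrt{\log c}$.

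With $t=\log(6/\delta)$, both (4) and (5) hold with probability at least $1-\delta$. From (5),
$$\nu\lesssim\sqrt{\log c}\,\min\{\epsilon_1,\sqrt{\epsilon_1\epsilon_2}\},\qquad\sqrt{\hat R(\hat h)\,\nu}+\frac{\hat r}{\sqrt m}\lesssim(\log c)^{1/4}\sqrt{\epsilon_1\epsilon_2}.$$
Substituting these into (4) proves the theorem. ∎

## Appendix D Proof of Theorem 3

It suffices to treat $L=B=R_0=1$, with $\mu$ replaced by $\mu R_0/(LB)^2$. The general case follows by multiplying losses by $R_0$, scores by $R_0/L$, features by $B$, and parameters by $R_0/(LB)$. Set
$$l=\lfloor\log_2c\rfloor-2,\qquad N=\lfloor e^{l/8}\rfloor-1,\qquad H=\frac{\sqrt l}{16},\qquad q=\frac1{64\sqrt l},$$
and let $c$ be large enough that $H\ge3$. Greedy selection and Hoeffding's inequality give codewords $v_0,\dots,v_N\in\{\pm1\}^l$ with pairwise inner products at most $l/2$. Their Hamming distances $d_{\mathrm H}$ are thus at least $l/4$.

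The loss is $\phi(s)$, where $s=\rho_0-\rho_h(x,y)$ for a constant $\rho_0$, and
$$\phi(s)=\min\{1,s_+\}+\min\{H-1,(s-3)_+\}.$$
It equals $H$ for $s\ge H+2$, and $H+2<2H$. The previous model absorbs $\rho_0$. If domination of the 0-1 loss is required, add a ramp at margin zero after rescaling, and take $\rho_0$ so large that no parameter with $\mu\Omega\le2R_0$ reaches it.

We use a vector $u$ consisting of $k$ blocks of length $l$, where $P=kl$ satisfies $1/32\le\mu P\le1/16$. In part (b), $k$ is also a multiple of $2N$. The hypotheses on $\mu$ allow these choices. There are two kinds of examples.

- *Anchors* have total probability $1-q$. An anchor is a uniformly random pair consisting of a coordinate $a\in[P]$ and a sign $\varsigma$. It has $s=1-\varsigma u_a$.
- *Probes* have total probability $q$ and are defined below. They have zero loss at the zero parameter, so $R_p=1-q$. They adapt the idea of Feldman [2016] of taking a maximum over a random subset of a code.

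With probability tending to one as $m\to\infty$, every anchor has empirical frequency at least $1/(4P)$. As a function of $|u_a|$, the anchors' contribution to $\hat R$ then has slope at most $-1/(4P)$ on $(0,1)$ and is non-decreasing on $(1,\infty)$. At a vertex $u\in\{\pm1\}^P$, an anchor has loss $(1-\varsigma u_a)/2$.

### D.1 Construction for Part (a)

Let $w=u$. Any maximum of at most $c-1$ affine functions with gradients of norm at most $1$ can be realized as $s$. To do so, give the true label the feature $0$, give the other labels the gradients as features, and let the previous model supply the constants.

A probe is a uniformly random pair consisting of a block $b$ and a vector $\xi\in\{0,1\}^N$. It has
$$s=\frac1{\sqrt l}\max_{v\in\{\pm1\}^l}\big(\langle u_b,v\rangle-l+\vartheta_\xi(v)\big),\qquad\vartheta_\xi(v)=\min\Big\{\frac l4,\ \min_{j:\,\xi_j=0}d_{\mathrm H}(v,v_j)\Big\}.$$
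The function $\vartheta_\xi$ is $1$-Lipschitz in Hamming distance, so $s=\vartheta_\xi(u_b)/\sqrt l$ at a vertex.

If $u_b=v_j$ with $j\ge1$, the probe has loss $H\xi_j$. Any vertex block has at most one codeword at distance less than $l/8$, so its loss equals $H$ for at least half of all $\xi$. Call $u$ a *candidate* if every block lies in $\{v_1,\dots,v_N\}$. We have shown that every candidate minimizes $R$ among the vertices.

With probability tending to one, the probes of each block have frequency at most $2q/k$. Their contribution to $\hat R$ is then $1/(32P)$-Lipschitz in each coordinate. As a function of $|u_a|$, the term $\mu\|u\|^2$ has slope at most $1/(8P)$ on $(0,1)$ and at least $1/(16P)$ on $(1,\infty)$. Hence $J$ strictly decreases in $|u_a|$ on $(0,1)$ and strictly increases on $(1,\infty)$.

Every global minimizer $\hat u$ is therefore a vertex. All vertices have the same norm, so $\hat u$ minimizes $\hat R$ among them. Consequently,
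$$R(\hat u)-\hat R(\hat u)\ge R(u)-\hat R(u)\quad\text{for every candidate }u. \tag{9}$$

### D.2 Construction for Part (b)

The feature space consists of $k/(2N)$ segments of length $l$. We use the classes $0$ and $j^+,j^-$ for $j\in[2N]$, which is possible since $4N+1\le c$. Let $w_y$ be the column of $W$ for class $y$, and put $u_j=w_{j^+}-w_{j^-}$. The block $u_{j,b}$ is segment $b$ of $u_j$.

An anchor for a coordinate of $u_j$ has label $j^+$, rival class $j^-$, and the corresponding signed basis vector as its feature. A probe is a uniformly random triple $(b,i,\xi)$, with $b$ a segment, $i\in[N]$ and $\xi\in\{0,1\}^{2N}$. It has label $0$, feature $\Phi=v_i/\sqrt l$ placed in segment $b$, and
$$s=\max_{j:\,\xi_j=1}\langle w_{j^+}-w_0,\Phi\rangle-5H .$$
For each example, the previous model gives all remaining classes scores so low that they do not affect the loss when $\mu\|W\|_F^2\le2$. In particular, a probe with $\xi=0$ has zero loss there.

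Call $W$ a *candidate* if the following conditions hold:

- $w_{j^\pm}=\pm u_j/2$, and all other columns vanish;
- in each segment, each of $v_1,\dots,v_N$ occupies exactly one block, and the remaining blocks equal $v_0$.

At a candidate, consider a probe $(b,i,\xi)$ and let $u_{j,b}=v_i$. Then $s=3H$ if $\xi_j=1$, and $s\le-H$ otherwise. Its loss is thus $H\xi_j$ and is locally constant in $W$.

We have $\|W\|_F^2\ge\|u\|^2/2$, with equality at candidates. By the slope bounds for the anchors, their contribution plus $\mu\|u\|^2/2$ has a local minimum at every vertex. Every candidate is therefore a local minimizer of $J$.

The expected objective of a candidate is at most $1/2+qH/2+1/32<0.6$, while that of $W=0$ is $1-q$. There are finitely many candidates, so with probability tending to one they all satisfy Definition 1. On that event the model update returns the candidate chosen below. Otherwise it returns a global minimizer.

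### D.3 A Candidate with a Large Gap

Group the probes by $b$ in part (a) and by $(b,i)$ in part (b). There are $I\ge k/2$ groups, each of probability $q/I$. A candidate assigns an index $j(\iota)$ to each group $\iota$, and the probes of that group have loss $H\xi_{j(\iota)}$. If we assign indices one group at a time, at least $N$ indices are always available.

Define, with sums taken over the sample and with $\hat q$ the empirical frequency of probes,
$$Z_{\iota,j}=\frac H{\sqrt m}\sum_{\text{probes in }\iota}\Big(\frac12-\xi_j\Big),\qquad Y_a=\frac1{2\sqrt m}\sum_{\text{anchors on }a}\varsigma,\qquad Y_0=\frac{\sqrt m\,(q-\hat q)(H-1)}2 .$$
For every candidate,
$$\sqrt m\,(R-\hat R)=\sum_\iota Z_{\iota,j(\iota)}+\sum_{a=1}^Pu_aY_a+Y_0 .$$
We have $\mathbb E|Y_a|\le1/(2\sqrt P)$ and $\mathbb E|Y_0|\le H\sqrt q/2\le\sqrt P/2$. By Markov's inequality, $\sum_a|Y_a|+|Y_0|\le10\sqrt P$ with probability at least $0.9$.

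For each group in turn, choose the index with the largest $Z_{\iota,j}$ among the first $N$ available ones. The variables $Z_{\iota,j}$ are uncorrelated. By the central limit theorem, they converge jointly to independent centered Gaussians of variance $\sigma_0^2=H^2q/(4I)$.

The chosen sum is an almost everywhere continuous function of these variables. It therefore converges in law to a sum of $I$ independent maxima of $N$ such Gaussians. This limit has variance at most $I\sigma_0^2$ and mean
$$\gtrsim I\sigma_0\sqrt{\log N}\gtrsim H\sqrt{qkl}\gtrsim l^{1/4}\sqrt P .$$
For large $c$, Chebyshev's inequality shows that the limit exceeds half its mean with probability at least $0.9$. For large $c$, half the mean also exceeds $20\sqrt P$.

Thus, for all sufficiently large $m$, with probability at least $1/2$, the events of D.1 or D.2 hold and the chosen candidate satisfies
$$R-\hat R\gtrsim l^{1/4}\sqrt{\frac Pm}\gtrsim\frac{(\log c)^{1/4}}{\sqrt{\mu m}} .$$
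This proves part (b), and together with (9) it proves part (a). ∎

### D.4 The Example in Remark 3

Use block features, $\Omega=\|W\|_F^2$, the ramp loss $\min\{1,s_+\}$, and $I=\lfloor1/(2\mu)\rfloor\ge1$. With probability $1/2$ the example has $\Phi=0$ and loss $1$. Otherwise it is a uniformly random pair $(b,\xi)\in[I]\times\{0,1\}^{c-1}$, with $\Phi=e_b$, label $0$, and
$$s=\max_{j\ge1}(W_{bj}+\xi_j-1)-W_{b0}.$$
Then $R_p=1/2$.

Suppose each row $b$ of $W$ has a single nonzero entry, equal to $1$, in a column $j(b)\ge1$. Then $\mu\|W\|_F^2\le R_p$, and the loss on $(b,\xi)$ is $\xi_{j(b)}$. Choose $j(b)$ as in D.3, with $c-1$ indices available per group. For large $c$ and $m$, the same calculation gives $R-\hat R\gtrsim\sqrt{I\log c/m}$ with probability at least $1/2$. This has order $\sqrt{R_p\log c/(\mu m)}$. ∎
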